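\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Existence of Equilibria under Smooth Bonus Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
A decision maker divides funds among $k$ investment firms according to their realized returns, and the firms choose portfolios in a market that she does not know. We ask which bonus plans give the firms an equilibrium, good or bad, in every market. We answer the question for every $k$, assuming that returns may be any real numbers, that firms do not randomize, that the plan is twice continuously differentiable, and that each firm's share has a nonzero derivative in its own return at some tie. Such a plan always has an equilibrium if and only if the firms can be split into herds, and the herds into ordered tiers, so that in every finite market an equilibrium results when each tier in turn maximizes a fixed expected utility. We also express this condition by pointwise inequalities on the plan. With two firms, only the additively separable plans qualify. With any number of firms, a plan fails if it depends only on differences of returns and rewards a small lead to first order.
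\end{quote}

\bigskip
\noindent\emph{Journal of Economic Literature} classification numbers: C62, C72, D47, G11, G23.

\bigskip
\noindent Keywords: Bonus plans; Existence of equilibrium; Herding; Potential games; Portfolio management.

\section{Introduction}

An investor who rewards her portfolio managers for their relative performance makes them play a game. She writes the rule that divides the reward. The market supplies the strategies, and it keeps changing after the rule has been written.

Lagziel and Lehrer \cite{LL15} model this situation. A decision maker (DM) commits to a \emph{bonus plan}, which divides one unit of funds among $k$ firms as a function of their returns. Each firm then chooses a portfolio from a common set of assets. They construct, for each market, a plan under which maximizing the expected return is an equilibrium. They also show that with two firms only a constant plan achieves this in all markets.

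We consider a question that comes before optimality: under which plans do the firms have \emph{any} equilibrium in every market? Nash's theorem does not settle it. A portfolio averages returns before the plan is applied, so payoffs are not linear in the portfolio weights. The usual concavity assumption does not help either, since a share that is bounded and concave on the real line is constant.

Call a plan \emph{stable} if it has an equilibrium in every market. We characterize stability among \emph{regular} plans, namely the $C^2$ plans in which each firm's share responds to its own return, to first order, at some tie. The number of firms is arbitrary, and neither the plan nor the equilibria are assumed to be symmetric.

The characterization says that behind a stable regular plan there is always a planner. The firms can be split into \emph{herds}, whose members hold the same portfolio, and the herds can be arranged in \emph{tiers}, each with a utility function. The first tier maximizes its expected utility, the second does so given the choices of the first, and so on. In every finite market, every outcome of this procedure is an equilibrium. The herds, the tiers and the utilities do not depend on the market. Thus, whenever the existence of an equilibrium can be guaranteed, it can be guaranteed by maximization alone.

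We draw three consequences for regular plans. First, a two-firm plan is stable exactly when it is additively separable. Hence a guarantee of equilibrium is already a guarantee of dominant strategies. Second, for any number of firms, no plan that depends only on differences of returns and rewards a small lead to first order is stable. Third, if the returns of tied firms are strict strategic substitutes, then the stable plans are exactly those with a weighted potential.

\subsection{Related literature}

The model is that of \cite{LL15}, developed further in \cite{LL18}. These papers look for plans with an equilibrium that serves the DM. We require much less of a plan, but we impose regularity, which the impossibility theorems of \cite{LL15} do not need. We know of no earlier characterization of the plans that merely guarantee an equilibrium.

The closest results concern cost sharing. Chen, Roughgarden and Valiant \cite{CRV} and Gopalakrishnan, Marden and Wierman \cite{GMW} prove that a sharing rule guarantees a pure equilibrium in all games of their classes exactly when it is a generalized weighted Shapley value. Such rules lead to an ordered variant of the weighted potential games of Monderer and Shapley \cite{MS}. The pattern of ordered classes with weights inside each class is due to that literature, and so is the idea of testing the consistency of weights along a cycle of players. Related characterizations for congestion games are given by Harks and Klimm \cite{HK} and by Harks, Klimm and Matuschke \cite{HKM}.

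In these works one may give each player its own finite set of actions when building a counterexample. Here all firms share one strategy set, and it is convex. A firm can therefore copy any rival, and a counterexample must exclude a continuum of compromises. This changes the answer as well as the proof: Example \ref{ex:three}(b) is stable although the firms have no weighted potential, ordered or otherwise. The main new steps are a reduction from a common market to separate markets for the herds (Lemma \ref{lem:separate}), and the proof that a herd behaves as a single maximizer (Lemma \ref{lem:herd}).

Whitmeyer \cite{W} also infers structure from the existence of pure equilibria. He varies the payoffs within ordered classes of finite games and characterizes how the players evaluate risk, whereas we fix the payoff rule and vary only the assets. Br\^anzei, Mallozzi and Tijs \cite{BMT} show that a two-player zero-sum game has an exact potential if and only if it is additively separable. Duersch, Oechssler and Schipper \cite{DOS} list separability among the sufficient conditions for a pure saddle point. Theorem \ref{thm:two} is a converse in our setting.

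Bell and Cover \cite{BC} show that the log-optimal portfolio solves a family of two-investor games with nonnegative wealth. This is an early instance of competitors who behave as one expected-utility maximizer. Our herds are of that kind, and involve none of the reputational concerns studied by Scharfstein and Stein \cite{SS}.

\subsection{Outline of the paper}

Section \ref{sec:example} exhibits a familiar plan that has no equilibrium in a two-asset market. Section \ref{sec:model} contains the definitions. The characterization is stated in Subsection \ref{sub:char}, and its proof is completed in Subsections \ref{sub:separate}--\ref{sub:between}. Subsection \ref{sub:classes} derives the three consequences. Section \ref{sec:conclusions} comments on the assumptions.

\section{A motivating example -- a $2$-firm plan with no equilibrium}\label{sec:example}

Suppose that the DM wishes to avoid the jump in a winner-takes-all rule. When the returns of two firms are $r_1$ and $r_2$, in percent, she gives Firm $i$ the share $e^{r_i}/(e^{r_1}+e^{r_2})$. The market offers a bond that returns $2$, and a stock that returns $12$ with probability $1/4$ and $0$ otherwise.

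\begin{lemma}
The firms have no equilibrium in this market.
\end{lemma}

\begin{proof}
Let $Z\in\{10,-2\}$ be the excess return of the stock, and let $t_i\in[0,1]$ be its weight in the portfolio of Firm $i$. The expected share of Firm $1$ is
\[
\tfrac12+\tfrac12E\big[\tanh\big((t_1-t_2)Z/2\big)\big].
\]
Each firm can obtain $1/2$ by copying the other, so both obtain $1/2$ in an equilibrium. If $t_2<1$, Firm $1$ obtains more by choosing $t_1$ slightly above $t_2$, because $E[Z]=1$. If $t_2=1$, it obtains more by choosing $t_1=0$, because $\frac34\tanh1>\frac14\tanh5$.
\end{proof}

This argument needs two firms and a symmetric plan. In general, the firms might reach an equilibrium by splitting into groups that invest differently, and the groups might change from one market to the next. Theorem \ref{thm:relative} will show that this does not save the plan above, however many firms take part.

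\section{The model}\label{sec:model}

There are $k\ge2$ firms. A \emph{bonus plan} is a function $f:\R^k\to[0,1]^k$ whose coordinates sum to $1$. A \emph{market} is a finite set of real random variables on one probability space, called \emph{assets}. As in \cite{LL15}, assets have countable supports and finite expectations. The market is \emph{finite} if the probability space is finite. A \emph{portfolio} is a convex combination of the assets. When the firms hold the portfolios $X_1,\dots,X_k$, the payoff of Firm $i$ is $E[f_i(X_1,\dots,X_k)]$. An \emph{equilibrium} is a profile at which no firm can raise its payoff by changing its portfolio.

\begin{definition}
A bonus plan $f$ is \emph{stable} if it has an equilibrium in every market. It is \emph{regular} if it is of class $C^2$ and for every $i$ there is $s_i\in\R$ such that $\partial_if_i(s_i\one)\ne0$, where $\one=(1,\dots,1)$.
\end{definition}

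\begin{remark}\label{rem:finite}
A continuous plan that has an equilibrium in every finite market is stable. Indeed, approximate the assets of a given market almost surely by finitely valued ones. By dominated convergence, the payoffs converge uniformly in the portfolio weights. Any limit point of equilibrium weights is then an equilibrium.
\end{remark}

Let $\pi$ be a partition of the firms. Its blocks are called \emph{herds}. For $x\in\R^\pi$, let $\hat x\in\R^k$ be the vector in which every member of herd $b$ has the return $x_b$. For $i\in b$ and $y\in\R$, put
\[
\Delta_i(y;x)=f_i(y,\hat x_{-i})-f_i(\hat x).
\]
This is the change in the share of a firm that leaves its herd and earns $y$.

\begin{definition}
A \emph{hierarchy} consists of a partition $\pi$ of the firms into herds, an ordered partition $(C_1,\dots,C_m)$ of $\pi$ into \emph{tiers}, and $C^1$ functions $P_1,\dots,P_m:\R^\pi\to\R$ such that $P_\tau$ depends only on the coordinates in $C_1\cup\dots\cup C_\tau$.

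A \emph{solution} of the hierarchy in a finite market is a list of portfolios $X=(X_b)_{b\in\pi}$ such that, for every $\tau$, the portfolios $(X_b)_{b\in C_\tau}$ jointly maximize $E[P_\tau(X)]$ given the portfolios of the earlier tiers.
\end{definition}

Solutions exist by compactness. We identify a solution with the profile in which all members of $b$ hold $X_b$.

Finally, let $e_b$ be the unit vector of coordinate $b$. For a $C^1$ function $P$ on $\R^\pi$ and $t\in[0,1]$, define
\[
D^b_tP(y;x)=(y-x_b)\int_0^1\partial_bP\big(x+st(y-x_b)e_b\big)\,ds .
\]
This expression is continuous in $t$. For $t>0$ it equals $\big[P(x+t(y-x_b)e_b)-P(x)\big]/t$, the average rate at which $P$ grows when the whole herd moves a fraction $t$ of the way to $y$.

\section{Main results}\label{sec:main}

We first characterize the stable regular plans for any number of firms. We then apply the characterization to three classes of plans.

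\subsection{Stable bonus plans}\label{sub:char}

\begin{theorem}\label{thm:main}
Let $f$ be a regular bonus plan. The following are equivalent.
\begin{enumerate}
\item[(i)] The plan is stable.
\item[(ii)] There is a hierarchy such that, in every finite market, each of its solutions is an equilibrium.
\item[(iii)] There are a hierarchy and finite nonnegative Borel measures $\mu_1,\dots,\mu_k$ on $[0,1]$ such that, whenever $i\in b\in C_\tau$,
\begin{equation}\label{eq:main}
\Delta_i(y;x)\le\int D^b_tP_\tau(y;x)\,d\mu_i(t)\qquad\text{for all }x\in\R^\pi,\ y\in\R .
\end{equation}
\end{enumerate}
\end{theorem}

Condition (iii) makes no reference to markets. It bounds the gain of a lone deviator by a weighted sum of what its tier would gain if the entire herd followed it part of the way. Write $|\mu_i|=\mu_i([0,1])$. Dividing \eqref{eq:main} by $y-x_b$ and letting $y$ tend to $x_b$ from both sides gives
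\begin{equation}\label{eq:marginal}
\partial_if_i(\hat x)=|\mu_i|\,\partial_bP_\tau(x).
\end{equation}
In particular, $|\mu_i|>0$ by regularity.

\begin{proof}[Proof of (iii)$\Rightarrow$(ii)$\Rightarrow$(i)]
Assume (iii). Let $X$ be a solution, let $i\in b\in C_\tau$, and let $Y$ be a portfolio. Since $(1-t)X_b+tY$ is a portfolio, $E[D^b_tP_\tau(Y;X)]\le0$ for $t>0$, and by continuity also for $t=0$. Hence $E[\Delta_i(Y;X)]\le0$, which proves (ii). Condition (ii) implies (i) by Remark \ref{rem:finite}.
\end{proof}

Before proving the converse, we show that neither herds nor tiers can be omitted from (iii).

\begin{example}\label{ex:three}
Let $k=3$, read indices modulo $3$, and write $a=\tanh$ and $a_i=a(r_i)$. Consider
\[
f_i(r)=\tfrac13+\tfrac1{30}\big(2a_i-a_{i+1}-a_{i+2}+\theta_i\big).
\]
Each choice below gives a regular plan that satisfies (iii) with measures concentrated at $t=1$.

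(a) Let $\theta_i=2a_{i+1}a_{i+2}-a_ia_{i+1}-a_ia_{i+2}$. Take singleton herds in one tier, with $P_1=\sum_i(2a_i-a_ia_{i+1})$. Theorem \ref{thm:substitutes} will show that no two firms can be placed in one herd.

(b) Let $\theta_i=a_ia_{i+1}-a_{i+1}a_{i+2}$. Take a single herd and $P_1=2a+a^2/2$. Then
\[
30\Delta_i(y;x)=(2+a(x))(a(y)-a(x))\le P_1(y)-P_1(x).
\]
Singleton herds will not do. Since $\partial_if_i$ depends on $r_{i+1}$ for every $i$, Eq.\ \eqref{eq:marginal} would put all three firms in one tier. But $\partial_2\partial_1f_1\ne0=\partial_1\partial_2f_2$, contrary to the symmetry of the second derivatives of $P_1$.

(c) Let $\theta=(0,a_1a_2,-a_1a_2)$. Take singleton herds, with Firms $1$ and $3$ in the first tier, $P_1=a_1+a_3$ and $P_2=(2+a_1)a_2$. In any hierarchy satisfying \eqref{eq:marginal}, Firm $2$ is alone in its herd, because its marginal share at ties is not proportional to that of the others. Its marginal share depends on $r_1$, while that of Firm $1$ does not depend on $r_2$. One tier is therefore not enough.
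\end{example}

\subsection{Separating the herds}\label{sub:separate}

From here until the end of Subsection \ref{sub:between}, the plan $f$ is regular and stable. Put
\[
\kappa_i=\sum_{j=1}^k|\partial_if_i(s_j\one)|>0,\qquad\phi_i=\Delta_i/\kappa_i .
\]

We shall need markets in which different herds have different assets. A \emph{$\pi$-market} consists of a polytope $Q_b$ for each herd $b$, finitely many states $\omega$ with weights $m_\omega>0$, and affine return functions $L_{\omega b}:Q_b\to\R$. It may be supplemented by \emph{subsidies}, which are continuous functions $h_b:Q_b\to\R$. Subsidies are zero unless they are mentioned. At a profile $p\in\prod_bQ_b$, the \emph{gain} of Firm $i\in b$ from moving alone to $q\in Q_b$ is
\[
\sum_\omega m_\omega\,\phi_i\big(L_{\omega b}(q);(L_{\omega c}(p_c))_{c\in\pi}\big)+h_b(q)-h_b(p_b).
\]
A \emph{$\pi$-equilibrium} is a profile at which no gain is positive.

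A $\pi$-market is \emph{common} if $Q_b$ and $L_{\omega b}$ do not depend on $b$. After its weights are normalized, a common $\pi$-market is a finite market whose assets correspond to the vertices of the polytope. Its $\pi$-equilibria represent the equilibria that are constant on herds.

We use three elementary facts. First, if continuous gains converge uniformly on fixed polytopes, then limit points of $\pi$-equilibria are $\pi$-equilibria for the limiting gains. Second, $\pi$-markets have a \emph{product}, formed by multiplying the polytopes and taking the disjoint union of the states. Gains add, so a profile is a $\pi$-equilibrium of the product exactly when each component is one. The third fact follows by taking a Schur complement of the Hessian.
\begin{itemize}
\item[(C)] If $W(p,z)$ is $C^2$ near a compact convex set, and its Hessian in $p$ is negative definite on that set, then $W-M|z|^2$ is concave on the set for all large $M$.
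\end{itemize}

The first lemma builds concave subsidies out of assets with very small fluctuations.

\begin{lemma}\label{lem:subsidy}
If every $\pi$-market has a $\pi$-equilibrium, then so does every $\pi$-market with concave subsidies. If every common $\pi$-market has a $\pi$-equilibrium, then so does every common $\pi$-market in which all herds have the same concave subsidy.
\end{lemma}

\begin{proof}
By uniform approximation and the addition of constants, we may assume that each $h_b$ is positive and is a minimum of finitely many affine functions. Replace $Q_b$ by the polytope
\[
\{(q,v)\in Q_b\times\R^k:\ |v_j|\le h_b(q)\text{ for all }j\}.
\]
For each $j=1,\dots,k$, add a state of weight $N$ in which the return is $s_j+v_j/N$. Use no subsidies. In the second case of the lemma this market is common, so in both cases it has a $\pi$-equilibrium.

As $N\to\infty$, the contribution of the new states to the gain of Firm $i$ from replacing $v$ by $v'$ converges uniformly to
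\[
\sum_j\alpha_{ij}(v'_j-v_j),\qquad\text{where }\alpha_{ij}=\partial_if_i(s_j\one)/\kappa_i .
\]
Take a limit point of the $\pi$-equilibria, and let $(p_b,v)$ be the position of the herd of $i$ there. For $q\in Q_b$, consider the move to $(q,v')$ with $v'_j=\operatorname{sgn}(\alpha_{ij})h_b(q)$. Since $\sum_j|\alpha_{ij}|=1$, the displayed sum is at least $h_b(q)-h_b(p_b)$. Therefore $p$ is a $\pi$-equilibrium of the subsidized market.
\end{proof}

The next lemma removes the restriction to a common market. If the herds are chosen as large as possible, some market forces them to invest differently. Their holdings in that market then serve as labels, on which a common subsidy can be conditioned.

\begin{lemma}\label{lem:separate}
There is a partition $\pi$ such that every $\pi$-market has a $\pi$-equilibrium. Moreover, there is a common $\pi$-market in which distinct herds hold distinct portfolios in every $\pi$-equilibrium.
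\end{lemma}

\begin{proof}
Consider the partitions $\pi$ such that every finite market has an equilibrium that is constant on the herds of $\pi$. By stability, the partition into singletons is one of them. Choose one with the fewest herds. If it has one herd, there is nothing to prove.

Otherwise, for each pair of herds, there is a finite market with no equilibrium that is constant on the partition obtained by merging the pair. Let $\Lambda$ be the polytope of the product of these markets, and call its points \emph{labels}. The set $\mathcal E\subset\Lambda^\pi$ of $\pi$-equilibria of this product is compact. In each of them, distinct herds hold distinct portfolios, and so have distinct labels. This proves the second assertion.

Suppose that some $\pi$-market $\mathcal M=(Q_b,m_\omega,L_{\omega b})$ has no $\pi$-equilibrium. Let $\Sigma$ be the standard simplex whose vertices are the pairs $(b,v)$ with $v$ a vertex of $Q_b$. Giving the vertex $(b,v)$ the return $L_{\omega b}(v)$ in state $\omega$ makes $\Sigma$ a common market. The face $\Sigma_b$ spanned by the vertices of herd $b$ offers exactly the returns of $Q_b$. Let $h_b(p)$ be $-N$ times the weight that $p\in\Sigma$ puts on the other vertices.

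For some $N$, the market $\Sigma$ with the subsidies $h_b$ has no $\pi$-equilibrium. Otherwise take one for each $N$. Moves into $\Sigma_b$ show that herd $b$ puts weight $O(1/N)$ outside $\Sigma_b$, and also that the unsubsidized gain from each such move is nonpositive. A limit point would then give a $\pi$-equilibrium of $\mathcal M$. Fix such an $N$. By compactness, there is $\gamma>0$ such that at every profile in $\Sigma^\pi$ some firm has a subsidized gain of at least $\gamma$.

For each $\ell^*\in\mathcal E$, choose smooth functions $\chi_b$ on the space of labels such that $\chi_b=1$ near $\ell^*_b$ and $\chi_b=0$ near $\ell^*_c$ for all $c\ne b$. Since the $h_b$ are affine, (C) gives an $M$ for which
\[
H(\ell,p)=\sum_b\chi_b(\ell)h_b(p)-\frac\gamma2|p|^2-M|\ell|^2
\]
is concave on $\Lambda\times\Sigma$. Let $O\subset\Lambda^\pi$ be an open neighborhood of $\ell^*$ on which $\chi_b(\ell_c)$ equals $1$ for $b=c$ and $0$ for $b\ne c$. Finitely many such neighborhoods $O_1,\dots,O_n$ cover $\mathcal E$. Let $H_1,\dots,H_n$ be the corresponding functions.

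Form the common product market on $\Lambda\times\Sigma^n$, multiply the weights of the states of $\Lambda$ by $K$, and give every herd the concave subsidy $\sum_jH_j(\ell,p^j)$. By Lemma \ref{lem:subsidy}, it has a $\pi$-equilibrium. The subsidy is bounded independently of $K$. Thus, at the equilibrium labels, all gains in the original market $\Lambda$ are at most $O(1/K)$. Every limit point of these label profiles belongs to $\mathcal E$, so for large $K$ the label profile lies in some $O_j$.

Now consider moves that change only $p^j$. Up to a constant, the subsidy of herd $b$ for such moves is $h_b(p^j)-\frac\gamma2|p^j|^2$. Since $0\le|p^j|^2\le1$, some firm gains at least $\gamma/2$. This is a contradiction.
\end{proof}

We fix this partition $\pi$. By Lemmas \ref{lem:subsidy} and \ref{lem:separate}, \emph{every $\pi$-market with concave subsidies has a $\pi$-equilibrium}.

\subsection{A single herd}\label{sub:single}

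We begin with a consequence of the boundedness of shares. Let $i\in b$ and $x=s_i\one\in\R^\pi$. Since $\partial_if_i(\hat x)\ne0$ and $\phi_i$ is bounded, there are $\delta\in\R$ and $\eta>0$ such that
\begin{equation}\label{eq:tangent}
\phi_i(x_b+\delta;x)>\delta\,\partial_if_i(\hat x)/\kappa_i+2\eta .
\end{equation}

\begin{lemma}\label{lem:marginal}
For every herd $b$, the function $g_b(x)=\partial_if_i(\hat x)/\kappa_i$ is the same for all $i\in b$. Moreover, $\partial_bg_b$ is positive somewhere.
\end{lemma}

\begin{proof}
Suppose that $\partial_if_i(\hat x)/\kappa_i<\alpha<\partial_jf_j(\hat x)/\kappa_j$ for some $i,j\in b$. Use one state of weight $1$, and fix the return of each herd $c\ne b$ at $x_c$. Let $b$ choose its return $y$ in a closed interval around $x_b$ on which both inequalities persist, with the subsidy $-\alpha y$. Firm $i$ gains from a small decrease unless $y$ is the left endpoint. Firm $j$ gains from a small increase unless $y$ is the right endpoint. So there is no $\pi$-equilibrium, a contradiction.

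Next suppose that $\partial_bg_b\le0$ everywhere, and take $i,x,\delta,\eta$ from \eqref{eq:tangent}. Again use one state and fix the other herds at $x$. Let $b$ choose $t\in[0,1]$, with the return $x_b+t\delta$ and the subsidy $-(\delta g_b(x)+\eta)t$. The marginal gain of a member at $t$ is
\[
\delta\big(g_b(x+t\delta e_b)-g_b(x)\big)-\eta<0 .
\]
Thus only $t=0$ can be a $\pi$-equilibrium. But at $t=0$ Firm $i$ gains by moving to $1$, by \eqref{eq:tangent}.
\end{proof}

Suppose that the polytopes are boxes and the subsidies are differentiable. The \emph{force} on a coordinate of herd $b$ is the derivative of a member's gain with respect to that coordinate of its move, evaluated at the position of the herd. By Lemma \ref{lem:marginal}, all members feel the same force. Call a profile \emph{stationary} for a field of forces if every coordinate with a positive force is at its upper bound, and every coordinate with a negative force is at its lower bound. Every $\pi$-equilibrium is stationary.

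A \emph{segment} for herd $b$ is a finite list of triples $(m_\omega,x^\omega,\delta_\omega)$ with $m_\omega>0$, $x^\omega\in\R^\pi$ and $\delta_\omega\in\R$. It describes the $\pi$-market in which $b$ chooses $t\in[0,1]$, the other herds have no choice, and the returns in state $\omega$ are $x^\omega+t\delta_\omega e_b$. Its force, and the gain of $i\in b$ from moving from $0$ to $1$, are
\[
G(t)=\sum_\omega m_\omega\delta_\omega\,g_b(x^\omega+t\delta_\omega e_b),\qquad
\Phi_i=\sum_\omega m_\omega\,\phi_i(x^\omega_b+\delta_\omega;x^\omega).
\]

We shall enlarge a segment so that $t=0$ becomes the only candidate for an equilibrium. Let $z_1,\dots,z_n$ be auxiliary variables. Each $z_j$ ranges over a compact interval containing $0$ and is \emph{owned} by a herd $o(j)$. An $n\times n$ matrix is \emph{admissible} if it is a finite sum of matrices of the following two kinds.
\begin{itemize}
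\item[(A1)] A symmetric matrix supported on the variables of one herd.
\item[(A2)] For variables $j,l$ with different owners, a point $x\in\R^\pi$ and a number $s\in\R$, the matrix with $A_{jl}=s\,\partial_{o(l)}g_{o(j)}(x)$, $A_{lj}=s\,\partial_{o(j)}g_{o(l)}(x)$, and zeros elsewhere.
\end{itemize}

\begin{lemma}\label{lem:test}
Take a segment for $b$, auxiliary variables $z$, and an admissible matrix $A$. Let $W(t,z)$ be a $C^2$ function of $t$ and of the variables owned by $b$, with $\partial_t^2W<0$ on their box. Suppose that the field
\begin{equation}\label{eq:field}
\big(G(t)+\partial_tW,\ \nabla_zW+Az\big)
\end{equation}
has no stationary point other than $(t,z)=(0,0)$. Then $\Phi_i\le W(0,0)-W(1,0)$ for every $i\in b$.
\end{lemma}

\begin{proof}
Subtract $M\sum_{o(j)=b}z_j^2$ from $W$ and add $2M$ to the corresponding diagonal entries of $A$. This changes neither the field nor $W(\cdot,0)$. By (C), we may thus assume that $W$ is concave.

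For $x\in\R^\pi$ and $\alpha\in\R^n$, let $J(x,\alpha)$ be the matrix with entries $\alpha_j\alpha_l\,\partial_{o(l)}g_{o(j)}(x)$. By the second part of Lemma \ref{lem:marginal}, a positive semidefinite matrix supported on one herd is a sum of such matrices. A matrix of kind (A2) differs by a diagonal matrix from $J(x,\alpha)$, where $\alpha_j=1$, $\alpha_l=s$ and the other entries of $\alpha$ vanish. It follows that $A$ is a finite sum of matrices $J(x,\alpha)$ and of negative semidefinite matrices $B$, each $B$ supported on one herd.

Give each herd its auxiliary variables as additional coordinates, and give $b$ the subsidy $W$. For each term $B$, add the concave subsidy $\frac12z^\top Bz$ to the herd concerned. For each term $J(x,\alpha)$, put $\xi_c=\sum_{o(j)=c}\alpha_jz_j$. Add a state of weight $N^2$ in which herd $c$ has the return $x_c+\xi_c/N$, and add $-Ng_c(x)\xi_c$ to the subsidy of $c$. This state and these linear subsidies exert on $z_j$ the force
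\[
N\alpha_j\big(g_{o(j)}(x+\xi/N)-g_{o(j)}(x)\big),
\]
which converges uniformly to $(J(x,\alpha)z)_j$ as $N\to\infty$.

All subsidies are concave, so for each $N$ there is a $\pi$-equilibrium $(t^N,z^N)$. The forces converge uniformly to \eqref{eq:field}. Hence every limit point of these equilibria is stationary for \eqref{eq:field}, and $(t^N,z^N)\to(0,0)$. Let Firm $i$ replace $t^N$ by $1$ and keep its other coordinates. This affects only the states of the segment and the subsidy $W$. The gain is nonpositive and converges to $\Phi_i+W(1,0)-W(0,0)$.
\end{proof}

The integral of $G$ plays the role of the herd's utility along the segment. It may have many local maxima, and each of them is a candidate for an equilibrium. In the next proof, an auxiliary variable acts as a switch. It cancels $G$ when the herd is away from $0$, and turns off when the herd reaches $0$.

\begin{lemma}\label{lem:herd}
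For every herd $b$ and every $i\in b$, there is a probability measure $\nu_i$ on $[0,1]$ such that
\begin{equation}\label{eq:herd}
\phi_i(x_b+\delta;x)\le\delta\int\!\!\int_0^1g_b(x+st\delta e_b)\,ds\,d\nu_i(t)\qquad\text{for all }x\in\R^\pi,\ \delta\in\R .
\end{equation}
\end{lemma}

\begin{proof}
We first show that every segment for $b$ satisfies
\begin{equation}\label{eq:segment}
\Phi_i\le G^*:=\max_{0\le t\le1}\int_0^1G(st)\,ds .
\end{equation}
Fix $\alpha>\beta>G^*$ and $\eta>0$. Since $G(0)\le G^*$, there is $t_0\in(0,1)$ such that $G<\alpha$ on $[0,t_0]$. Take $0<\varepsilon<t_0(\beta-G^*)$ and put
\[
V(t)=\beta t-\int_0^tG(s)\,ds-\varepsilon .
\]
Then $V$ is $C^2$, $V(0)<0$, and $V>0$ on $[t_0,1]$. Let $b$ own two variables $\lambda,\sigma\in[0,1]$, let $A=0$, and let
\[
W=-\alpha t-\eta t^2+\lambda V(t)-M(\sigma-\lambda t)^2 .
\]
For large $M$ we have
\[
\partial_t^2W=-2\eta+\lambda V''(t)-2M\lambda^2\le-2\eta+\frac{V''(t)^2}{8M}<0 .
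\]

Consider a stationary point. The force on $\sigma$ is $-2M(\sigma-\lambda t)$ and $\lambda t\in[0,1]$, so $\sigma=\lambda t$. The force on $\lambda$ is then $V(t)$, and the force on $t$ is
\[
(1-\lambda)G(t)+\lambda\beta-\alpha-2\eta t .
\]
This is negative when $t\le t_0$. It is also negative when $t\ge t_0$, since $V(t)>0$ forces $\lambda=1$. Hence $t=0$. Now $V(0)<0$ gives $\lambda=0$, and $\sigma=0$. Lemma \ref{lem:test} yields $\Phi_i\le\alpha+\eta$, and \eqref{eq:segment} follows.

For a pair $(x,\delta)$, define the continuous function
\[
\psi_{x,\delta}(t)=\delta\int_0^1g_b(x+st\delta e_b)\,ds-\phi_i(x_b+\delta;x).
\]
By \eqref{eq:segment}, every convex combination of finitely many of these functions has a nonnegative maximum on $[0,1]$. By the minimax theorem, for every finite set of pairs there is a probability measure $\nu$ with $\int\psi_{x,\delta}\,d\nu\ge0$ for all pairs in the set. Each of these inequalities defines a closed subset of the weakly compact set of probability measures on $[0,1]$. Therefore one measure satisfies all of them.
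\end{proof}

\subsection{Interaction between herds}\label{sub:between}

Say that herd $b$ \emph{watches} herd $c\ne b$ at $x$ if $\partial_cg_b(x)\ne0$. In this case define the \emph{ratio}
\[
\rho(b,c,x)=\frac{\partial_bg_c(x)}{\partial_cg_b(x)} .
\]

\begin{lemma}\label{lem:cycle}
Every ratio is nonnegative. Furthermore, let $b_0,\dots,b_{n+1}$ be herds with $n\ge1$ and $b_{n+1}=b_0$, repetitions allowed. If $b_j$ watches $b_{j+1}$ at $x^j$ for $0\le j\le n$, then
\[
\prod_{j=0}^n\rho(b_j,b_{j+1},x^j)=1 .
\]
\end{lemma}

\begin{proof}
We show that a violation creates a feedback loop that holds a herd at $t=0$ without deterring a lone deviator.

\emph{Step 1: the feedback loop.} Fix a herd $b$ and take $i,x,\delta,\eta$ from \eqref{eq:tangent}. The one-state segment $(1,x,\delta)$ satisfies $\Phi_i>G(0)+2\eta$. Choose $M>\max_{[0,1]}|G'|$. Introduce a variable $z\in[-3M,3M]$ owned by $b$ and a variable $z'\in[-1,2]$ whose owner will be specified later. Put
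\[
W=-(G(0)+\eta)t-\eta t^2-tz .
\]
Suppose that there is an admissible matrix, possibly involving further variables, with the following property. At every stationary point of \eqref{eq:field}, the further variables are linear functions of $(z,z')$, and the forces on $z$ and $z'$ are
\begin{equation}\label{eq:loop}
z'-t\qquad\text{and}\qquad\beta(Mz'-z),
\end{equation}
respectively, for some $\beta>0$.

Consider a stationary point. If $z=3M$, the force on $z'$ is negative, so $z'=-1$. The force on $z$ is then negative, which is impossible at its upper bound. If $z=-3M$, then likewise $z'=2$ and the force on $z$ is positive, which is impossible at its lower bound. Thus $z$ is interior, and $z'=t$. It follows that $z'$ is interior, and $z=Mt$. The force on $t$ is therefore
\[
G(t)-G(0)-\eta-2\eta t-Mt<0 .
\]
Hence $t=0$ and all the variables vanish. Lemma \ref{lem:test} gives $\Phi_i\le G(0)+2\eta$, a contradiction. So no such matrix exists.

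\emph{Step 2: signs.} Suppose that some ratio $\rho$ of a pair $(b,c)$ is negative. Let $c$ own $z'$. The matrix
\[
A=\begin{pmatrix}0&1\\ \rho&-\rho M\end{pmatrix}
\]
on $(z,z')$ is admissible, and it gives \eqref{eq:loop} with $\beta=-\rho$. This contradicts Step 1.

\emph{Step 3: cycles.} Write $\rho_j=\rho(b_j,b_{j+1},x^j)\ge0$, and suppose that $\rho_0\cdots\rho_n\ne1$. Take $b=b_0$ and variables $v_0=z,\ v_1,\dots,v_n,\ v_{n+1}=z'$, where $b_j$ owns $v_j$. Put $K=2+\max_j\rho_j$, and define
\[
A_{01}=s,\qquad A_{10}=s\rho_0,\qquad
A_{j,j+1}=1,\quad A_{j+1,j}=\rho_j,\quad A_{jj}=-K\quad(1\le j\le n).
\]
On $(z,z')$, which are both owned by $b$, place a symmetric $2\times2$ block $S$. All other entries are zero. This matrix is admissible for every $s$ and $S$, and we choose them below.

Let $v_1,\dots,v_n$ range over $[-R,R]$, where $R>3M|s|\rho_0+2$. By the choice of $K$ and $R$, the force on each of these variables is negative at $R$ and positive at $-R$. At a stationary point these forces therefore vanish. That is, $v=(v_1,\dots,v_n)$ solves
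\[
Tv=s\rho_0z\,e_1+z'e_n ,
\]
where $T$ is tridiagonal, with $K$ on the diagonal, $-1$ above it, and $-\rho_1,\dots,-\rho_{n-1}$ below it. The matrix $T$ is strictly diagonally dominant, and so it is invertible. By Cramer's rule,
\[
(T^{-1})_{1n}=\frac1{\det T},\qquad(T^{-1})_{n1}=\frac{\rho_1\cdots\rho_{n-1}}{\det T}.
\]
The variables $v$ contribute $sv_1$ to the force on $z$ and $\rho_nv_n$ to the force on $z'$. This contribution equals $B(z,z')^\top$ for a $2\times2$ matrix $B$ that does not depend on $S$ or $R$, and
\[
B_{12}-B_{21}=\frac{s\,(1-\rho_0\cdots\rho_n)}{\det T}.
\]
Choose $s$ so that this difference is $2$. Then
\[
S=\begin{pmatrix}0&1\\-1&M\end{pmatrix}-B
\]
is symmetric, and it gives \eqref{eq:loop} with $\beta=1$. This again contradicts Step 1.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(iii) in Theorem \ref{thm:main}]
Draw an arc from $b$ to $c$ if $b$ watches $c$ at some point. Let $C_1,\dots,C_m$ be the strongly connected components of this directed graph, ordered so that no arc leads to a later component. For $b\in C_\tau$, the function $g_b$ depends only on the coordinates in $C_1\cup\dots\cup C_\tau$.

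An arc from $b$ to $c$ inside a component can be completed to a closed walk. Keep the points on the other arcs of the walk fixed. By Lemma \ref{lem:cycle}, the ratio $\rho(b,c,x)$ has the same positive value $\rho_{bc}$ at every $x$ where it is defined. In particular, $c$ watches $b$ wherever $b$ watches $c$. The same argument applies to the reverse arc, so $\partial_bg_c=\rho_{bc}\,\partial_cg_b$ everywhere.

The product of the numbers $\rho_{bc}$ along any closed walk is $1$. Hence there are weights $w_b>0$ such that $\rho_{bc}=w_b/w_c$ on all arcs inside components. Consequently,
\[
\partial_c(w_bg_b)=\partial_b(w_cg_c)\qquad\text{for all }b,c\in C_\tau,
\]
where both sides vanish if $b$ and $c$ are distinct and not adjacent. Define
\[
P_\tau(x)=\int_0^1\sum_{b\in C_\tau}w_b\,x_b\,g_b\big(sx_{C_\tau},x_{-C_\tau}\big)\,ds .
\]
This function is $C^1$ and does not depend on later tiers. By the Poincar\'e lemma, $\partial_bP_\tau=w_bg_b$ for $b\in C_\tau$. With $\mu_i=(\kappa_i/w_b)\nu_i$, inequality \eqref{eq:herd} becomes \eqref{eq:main}.
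\end{proof}

\subsection{Three classes of bonus plans}\label{sub:classes}

With two firms, stability leaves no strategic interaction at all.

\begin{theorem}\label{thm:two}
A regular bonus plan for two firms is stable if and only if $f_1(r_1,r_2)=u_1(r_1)-u_2(r_2)$ for some bounded functions $u_1,u_2$. In that case each firm has a dominant portfolio in every market.
\end{theorem}

\begin{proof}
If $f$ has this form, then $u_i$ is bounded and continuous. So $E[u_i(X)]$ has a maximizer among the portfolios, and this maximizer is a best response of Firm $i$ to every portfolio of its rival.

Conversely, let $f$ be stable and use the hierarchy constructed above. Suppose first that the herds are singletons. Since $f_2=1-f_1$, we have $\kappa_1\partial_2g_1=\partial_1\partial_2f_1=-\kappa_2\partial_1g_2$. A nonzero value would give a negative ratio, contrary to Lemma \ref{lem:cycle}. Thus $\partial_1\partial_2f_1=0$ everywhere, and $f_1$ is separable.

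Suppose now that there is one herd. Write $P=P_1$ and $D_t=D^b_tP$. By \eqref{eq:marginal}, the derivative of $f_1(x,x)$ is $(|\mu_1|-|\mu_2|)P'(x)$. Therefore
\begin{equation}\label{eq:two}
\Delta_1(y;x)+\Delta_2(x;y)=f_1(y,y)-f_1(x,x)=|\mu_1|D_1(y;x)+|\mu_2|D_1(x;y).
\end{equation}
Together with \eqref{eq:main}, this gives
\[
0\le\int\big[D_t(y;x)-D_1(y;x)\big]\,d\mu_1(t)+\int\big[D_t(x;y)-D_1(x;y)\big]\,d\mu_2(t).
\]
By Lemma \ref{lem:marginal}, $P$ is strictly convex on some interval. For distinct $x,y$ in that interval, both integrands are negative on $[0,1)$ and vanish at $1$. So both measures are concentrated at $1$. By \eqref{eq:two}, the two inequalities \eqref{eq:main} are then equalities for all $x$ and $y$. Thus
\[
f_1(y,x)=f_1(x,x)+|\mu_1|\big(P(y)-P(x)\big),
\]
which is separable. In both cases the two summands are bounded because $f_1$ is.
\end{proof}

The optimal plans of \cite{LL15} are linear in the differences of returns over a range that is adapted to the market. One might try to replace them by a single smooth function of the differences. The next theorem shows that such a plan cannot guarantee even the existence of an equilibrium.

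\begin{theorem}\label{thm:relative}
Let $f$ be a $C^2$ bonus plan for any number of firms, and suppose that $\inf_{s\ge0}\partial_if_i(s\one)>0$ for every $i$. Then some finite market has no equilibrium. In particular, this holds if $f(r+s\one)=f(r)$ for all $r$ and $s$, and $\partial_if_i(0)>0$ for every $i$.
\end{theorem}

\begin{proof}
The plan is regular. Suppose that every finite market has an equilibrium, so that (iii) of Theorem \ref{thm:main} holds. Regard $P=P_1$ as a function on $\R^{C_1}$. By \eqref{eq:marginal}, there is $\alpha>0$ such that $P(s\one)\ge P(0)+\alpha s$ for all $s\ge0$. Choose $0<\varepsilon<\alpha/|C_1|$. Then $F(x)=P(x)-\varepsilon\sum_b|x_b|$ is unbounded from above.

Let $x$ maximize $F$ on the cube $[-R,R]^{C_1}$, and let $i\in b\in C_1$. Comparing $x$ with $x-tx_be_b$ gives $D^b_tP(0;x)\le-\varepsilon|x_b|$ for all $t\in[0,1]$. Assign arbitrary returns to the later tiers. Since $\Delta_i\ge-1$, inequality \eqref{eq:main} yields $|x_b|\le1/(\varepsilon|\mu_i|)$. This bound does not depend on $R$. Hence $F$ is bounded from above, a contradiction.
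\end{proof}

Finally, herds disappear when a firm's incentive to raise its return weakens as a tied rival moves ahead.

\begin{theorem}\label{thm:substitutes}
Let $f$ be a regular bonus plan such that $\partial_j\partial_if_i(r)<0$ whenever $i\ne j$ and $r_i=r_j$. Then $f$ is stable if and only if there are a $C^1$ function $P:\R^k\to\R$ and numbers $\lambda_i>0$ such that $\partial_if_i=\lambda_i\partial_iP$ for every $i$. In that case there is a finite market in which the firms hold $k$ distinct portfolios in every equilibrium.
\end{theorem}

\begin{proof}
If such a $P$ exists, then every maximizer of $E[P(X_1,\dots,X_k)]$ in a finite market is an equilibrium, so $f$ is stable.

Conversely, let $f$ be stable and use the hierarchy constructed above. Suppose that a herd $b$ has at least two members. Take $i\in b$ and, by Lemma \ref{lem:marginal}, a point $x$ with $\partial_bg_b(x)>0$. Expanding \eqref{eq:herd} to second order in $\delta$ gives
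\[
\partial_i^2f_i(\hat x)\le\kappa_i\,\partial_bg_b(x)\int t\,d\nu_i(t)\le\kappa_i\,\partial_bg_b(x)=\sum_{j\in b}\partial_j\partial_if_i(\hat x)<\partial_i^2f_i(\hat x),
\]
which is impossible. So all herds are singletons. By assumption each of them watches every other, and there is only one tier. Eq.\ \eqref{eq:marginal} now provides $P$ and the $\lambda_i$. The last assertion is the second part of Lemma \ref{lem:separate}.
\end{proof}

\section{Conclusions and additional comments}\label{sec:conclusions}

A DM who asks of a regular plan only that it always have an equilibrium has already fixed a list of objectives whose successive maximization produces one. With two firms, she must in effect give each firm its own bounded utility function. With three or more she has more freedom, and Theorem \ref{thm:main} describes all of it. The theorem does not say that every equilibrium is a solution of the hierarchy.

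The proof of Theorem \ref{thm:main} does not use the fact that shares sum to one, so it also covers plans that withhold part of the funds. It uses the unbounded range of returns only to obtain \eqref{eq:tangent}. The same proof therefore works for returns in any open interval, provided that each firm's share rises somewhere above its tangent line at some tie. For positive gross returns, this is the case if every firm has a tie at which $s\,\partial_if_i(s\one)>f_i(s\one)$, that is, at which the elasticity of its share exceeds one.

Some condition of this kind is needed. On positive returns, the two-firm plan $f_1=r_1/(r_1+r_2+1)$ makes each share concave in the firm's own return, so it is stable by the minimax theorem. Yet it violates \eqref{eq:marginal} for every hierarchy: it is not separable, and the two marginal shares at ties are not proportional. We have not classified plans of this kind. Nor do our results cover plans with kinks or jumps, or plans in which some firm has no first-order incentive at any tie. For these, the small fluctuations used in Lemma \ref{lem:subsidy} need not act as subsidies, and a different argument is required.

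\end{document}
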